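# Negative Penalties and Optimal Gradient Methods for Programs That Are Concave Only Along Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with Lipschitz gradient is maximized subject to linear equations. It is assumed to be concave on every translate of the feasible set, and to fall off quadratically from the solution on the feasible set itself. We show that a multiplier iteration with a negative penalty solves such a program with the same order of gradient evaluations and matrix products as a strongly concave program requires. Both counts are optimal among span methods. For nonlinear programs the same order of rate holds locally under second order sufficiency and strict complementarity, with no constraint qualification.

## I. Introduction

A modified Lagrangian can have a saddle point where the ordinary Lagrangian has none. Particular constructions were given by Arrow and Hurwicz in 1956 [2] and by Arrow and Solow in 1958 [3]. In 1971, Arrow, Gould and Howe derived the result for a whole class of multiplier functions from Finsler's Lemma [1]. By that lemma, a form $Q$ which is negative definite on the null space of $L$ becomes negative definite everywhere when a large multiple of $L^TL$ is subtracted.

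We ask what this relaxation of concavity costs a gradient method. Let $\kappa$ be the ratio of the norm of $Q$ to its least curvature on the null space, and let $\chi$ be the ratio of the extreme nonzero eigenvalues of $L^TL$. A strongly concave program with linear constraints can be solved to accuracy $\varepsilon$ with

$$O(\sqrt\kappa\,\ln(1/\varepsilon))\ \text{gradients}\qquad\text{and}\qquad O(\sqrt{\kappa\chi}\,\ln(1/\varepsilon))\ \text{products with } L,\ L^T .$$

This was shown in 2022 by Salim, Condat, Kovalev and Richtárik [8], and it matches the lower bounds of [8], [9]. Finsler's Lemma does not transfer these bounds to nonconcave programs, because it can square $\kappa$. The best nonconcave result known to us is that of Ye, Luo, Zhou and Zhang for consensus constraints [11]. They need concavity only on the feasible set, but their bound on products carries an extra factor of at least $\ln\kappa$.

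We show that nothing is lost when the objective is concave on every translate of the feasible set (Theorem 1). This concavity is necessary for any modified Lagrangian of [1] to be concave. If the objective may bend $\nu$ times more sharply across the constraints than along them, the number of products grows by exactly the order $\ln(e\nu)$, and still no factor $\ln\kappa$ appears (Theorem 2). For nonlinear programs, the accelerated rate holds locally under precisely the hypotheses of [1] (Theorem 3).

Several ingredients are borrowed. The extrapolation is Nesterov's [7]; it has been applied to multipliers of concave programs in [5]. Chebyshev polynomials are used as in [8], [9]. For quadratic objectives our basic step is that of Bank, Welfert and Yserentant [4]. Its overshooting form, which amounts to a negative penalty, was used by Zulehner [12] and by Schöberl and Zulehner [10] to bring conjugate gradients to concave quadratic programs. Their spectral arguments do not reach nonquadratic objectives. The new step here is inequality (7): concavity along the constraints controls second differences of the gradient across them.

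## II. Positive and Negative Penalties

Consider the program

$$(P)\qquad \max_{x\in R^n} f(x),\quad\text{subject to}\quad Lx=b,$$

with a solution $x^*$. Let $N$ be the null space of $L$, and let the nonzero eigenvalues of $L^TL$ lie in $[m_1,M_1]$, where $0<m_1<M_1$. For constants $0<m_2\le M$, assume

(i) $\nabla f$ is Lipschitz with constant $M$;

(ii) $f$ is concave on every translate of $N$;

(iii) $f(x)\le f(x^*)-\tfrac12 m_2|x-x^*|^2$ for every feasible $x$.

Put $\kappa=M/m_2$ and $\chi=M_1/m_1$, and fix $\psi^*$ with $\nabla f(x^*)=L^T\psi^*$.

The modified Lagrangians of [1] are

$$P(x,\psi,\alpha)=f(x)-\sum_j\phi\big((Lx-b)_j,\psi_j,\alpha\big).$$

Here $\phi(\xi,\eta,\alpha)$ has derivatives $\phi_1,\phi_{11}$ in $\xi$, and $\phi_1(0,\eta,\alpha)=\eta$. The quadratic choice, called M5 there, is $\phi=\alpha\xi^2+\eta\xi$.

Note: $P-f$ is constant on translates of $N$, so (ii) holds whenever some $P(\cdot,\psi,\alpha)$ is concave. Both (ii) and (iii) hold if $z^T\nabla^2f(x)z\le-m_2|z|^2$ for all $x$ and all $z\in N$.

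**Proposition:** (a) For $\kappa\ge2$ there is a quadratic program satisfying (i)–(iii) with the following property. Whenever $\phi$ and $\alpha$ make $x^*$ a local maximum of $P(\cdot,\psi^*,\alpha)$, the Hessian at $x^*$ has condition number at least $\kappa^2\chi/4$. For M5 a local maximum requires $\alpha\ge\kappa M/(8m_1)$.

(b) For any program satisfying (i)–(iii), take M5 with $\alpha\le-M/(2m_1)$. Write $x=v+s$ with $v$ feasible and $s\in N^\perp$. Then $P(v+s,\psi,\alpha)$ is jointly concave in $(v,\psi)$ and convex in $s$, and

$$P(v,\psi,\alpha)\le P(x^*,\psi^*,\alpha)\le P(x^*+s,\psi^*,\alpha).$$

**Proof:** (a) Take $f=-\frac12m_2x_1^2-\frac12Mx_1x_2$, with constraints $\sqrt{m_1}\,x_2=0$ and $\sqrt{M_1}\,x_3=0$. Then $x^*=0$, $\psi^*=0$ and $\nabla^2P=\nabla^2f-\phi_{11}L^TL$ at $x^*$. The leading $2\times2$ minor gives $\phi_{11}\ge M^2/(4m_1m_2)$. The matrix $-\nabla^2P$ has the eigenvalue $\phi_{11}M_1$, and its least eigenvalue is at most $m_2$.

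(b) We have $P=f(v+s)-\langle\psi,Ls\rangle+|\alpha|\,|Ls|^2$. Concavity follows from (ii). Convexity follows from (i), since $|\alpha||Ls|^2\ge\frac12M|s|^2$ on $N^\perp$. The left inequality reads $f(v)\le f(x^*)$. The right one holds because the gradient in $s$ vanishes at $s=0$. □

Thus a negative penalty also produces a saddle point, at a size which does not depend on $m_2$. The multiplier has moved to the maximizing side, which suggests giving it the same momentum as $x$.

## III. A Global Rate for Linear Constraints

The following standard fact is proved in the appendix.

**Lemma:** If $0<\delta\le1$ and $d\ge\frac12\sqrt\chi\,\ln(14/\delta)$ is an integer, there is a polynomial $t$ of degree $d$ with $t(0)=1$ and $-\delta\le t<0$ on $[m_1,M_1]$.

Fix $\delta=10^{-3}$ and $d=\lceil5\sqrt\chi\,\rceil$, and put

$$q(\xi)=\frac{1-t(\xi)}{\xi},\qquad \theta=\frac1{8\sqrt\kappa},\qquad\beta=\frac{1-\theta}{1+\theta}.$$

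From arbitrary $x_{-1},x_0,\psi_{-1},\psi_0$, define for $k\ge0$

$$\begin{aligned}
y_k&=x_k+\beta(x_k-x_{k-1}), & \eta_k&=\psi_k+\beta(\psi_k-\psi_{k-1}),\\
p_k&=y_k+\tfrac1{4M}\big(\nabla f(y_k)-L^T\eta_k\big), & c_k&=q(LL^T)(Lp_k-b),\\
x_{k+1}&=p_k-L^Tc_k, & \psi_{k+1}&=\eta_k+4Mc_k .
\end{aligned}\tag{1}$$

A step uses one gradient and $2d+1$ products with $L$ or $L^T$.

To see the penalty, let $A=2Mq(LL^T)\,t(LL^T)^{-1}$, which is negative definite on the range of $L$. Then $x_{k+1}$ is a stationary point of

$$\langle\nabla f(y_k),x\rangle-2M|x-y_k|^2-\langle\eta_k,Lx-b\rangle-\langle Lx-b,A(Lx-b)\rangle,$$

and $\psi_{k+1}=\eta_k+2A(Lx_{k+1}-b)$. This is the linearized method of multipliers for M5, with $A$ in place of $\alpha$.

**Theorem 1:** Assume (i)–(iii). Let $\bar x_k$ be the feasible point nearest to $x_k$, and let

$$E_k=|x_k-x^*|^2+M^{-2}|L^T(\psi_k-\psi^*)|^2,\qquad E=E_{-1}+E_0,\qquad \rho_0=1-\frac{3}{32\sqrt\kappa}.$$

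There is an absolute constant $C$ such that, for all $k\ge0$,

$$f(x^*)-f(\bar x_k)+M|x_k-\bar x_k|^2\le CME\rho_0^k,\qquad E_k\le C\kappa E\rho_0^k .$$

**Proof:** By scaling and translating we may take $M=1$, $x^*=0$ and $b=0$. Replace $\psi_k$ by $\psi_k-\psi^*$, and put $F(x)=f(0)-f(x)+\langle\psi^*,Lx\rangle$. Then $F(0)=0$, $\nabla F(0)=0$, and $\nabla F$ is Lipschitz with constant 1. Also, $F$ is convex on translates of $N$, and $F(u)\ge|u|^2/(2\kappa)$ for $u\in N$. All implied constants below are absolute.

*Step 1: Recurrences.* Let $T=t(L^TL)$, $\omega_k=L^T\psi_k$ and $\zeta_k=L^T\eta_k$. Then (1) gives

$$p_k=y_k-\tfrac14(\nabla F(y_k)+\zeta_k),\qquad x_{k+1}=Tp_k,\qquad \omega_{k+1}=\zeta_k+4(I-T)p_k .\tag{2}$$

In particular,

$$|x_{k+1}|+|\omega_{k+1}|=O(|y_k|+|\zeta_k|).\tag{3}$$

So the iterates of index at most 2 are $O(\sqrt E)$, and the theorem holds for $k\le2$.

Decompose

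$$x_k=u_k+r_k,\qquad y_k=v_k+s_k,\qquad \nabla F(y_k)=a_k+s_k+w_k,$$

with $u_k,v_k,a_k\in N$ and $r_k,s_k,w_k\in N^\perp$. Since $T=I$ on $N$, we have $u_{k+1}=v_k-\frac14a_k$.

On $N^\perp$ the symmetric operator $B=-\frac14T(I-T)^{-1}$ satisfies $0\prec B\preceq\frac\delta4I$. Write $|z|_B^2=\langle z,Bz\rangle$. For any sequence put

$$Dz_k=z_k-(1+\beta)z_{k-1}+\beta z_{k-2}.$$

The components of (2) in $N^\perp$ give, for $j\ge1$,

$$r_j=-B\,D\omega_j,\qquad \omega_j=-s_{j-1}-w_{j-1}-4Dr_j .$$

Take $1+\beta$ times each equation at $j=k$ and subtract $\beta$ times the same equation at $j=k-1$. With $e_k=w_k+\zeta_k$, we obtain for $k\ge2$

$$s_k=-B\,D\zeta_k,\qquad e_k=Dw_k-3Ds_k-s_k.\tag{4}$$

*Step 2: Quadratic models.* Let

$$U_j(x)=F(y_j)+\langle\nabla F(y_j),x-y_j\rangle+\tfrac12|x-y_j|^2,\qquad \Phi_j=U_j(u_{j+1}).$$

By (i), $U_j(x)-|x-y_j|^2\le F(x)\le U_j(x)$. For $r\in N^\perp$, direct expansion gives

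$$U_j(u_{j+1}+r)=\Phi_j+\langle w_j,r\rangle+\tfrac12|r|^2,\qquad U_j(v_j+r)=U_j(u_{j+1}+r)+\tfrac7{32}|a_j|^2.\tag{5}$$

We have $\Phi_j\ge F(u_{j+1})\ge|u_{j+1}|^2/(2\kappa)$ and $|\nabla F(y_j)|\le|y_j|$. Therefore $\Phi_j\ge0$ and

$$|v_j|^2\le4\kappa\Phi_j+\tfrac18|a_j|^2,\qquad |\zeta_j|\le|e_j|+|v_j|+2|s_j| .\tag{6}$$

*Step 3: Second differences.* Let $k\ge2$. Since $(1+\beta)u_k=v_k+\beta u_{k-1}$, convexity on $r+N$ gives, for every $r\in N^\perp$,

$$0\le F(v_k+r)-(1+\beta)F(u_k+r)+\beta F(u_{k-1}+r).$$

Bound the outer values above by $U_k$ and $U_{k-2}$. Bound the middle value below by

$$U_{k-1}(u_k+r)-\tfrac1{16}|a_{k-1}|^2-|r-s_{k-1}|^2 .$$

The terms $\frac12|r|^2$ of (5) cancel, and $1+\beta\le2$. Hence

$$0\le D\Phi_k+\langle Dw_k,r\rangle+\tfrac7{32}|a_k|^2+\tfrac18|a_{k-1}|^2+4|r|^2+4|s_{k-1}|^2 .$$

The choice $r=-\frac18Dw_k$ yields

$$2|Dw_k|^2\le32\,D\Phi_k+7|a_k|^2+4|a_{k-1}|^2+128|s_{k-1}|^2.\tag{7}$$

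By (4), $|e_k|\le|Dw_k|+4|s_k|+6|s_{k-1}|+3|s_{k-2}|$. The Cauchy–Schwarz inequality and (7) now give

$$|e_k|^2\le32\,D\Phi_k+7|a_k|^2+4|a_{k-1}|^2+104|s_k|^2+284|s_{k-1}|^2+78|s_{k-2}|^2.\tag{8}$$

*Step 4: An energy inequality.* Let $k\ge2$ and $\gamma=1-\theta$. Convexity on $s_k+N$ gives

$$\begin{aligned}
F(y_k)-\langle a_k,v_k-u_k\rangle&\le F(u_k+s_k)\le\Phi_{k-1}+\langle w_{k-1},s_k\rangle+\tfrac12|s_k|^2,\\
F(y_k)-\langle a_k,v_k\rangle&\le F(s_k)\le\tfrac12|s_k|^2 .
\end{aligned}$$

Add these with weights $\gamma$ and $\theta$. Evaluate $F(y_k)=U_k(v_k+s_k)$ by (5), and substitute $w_j=e_j-\zeta_j$. With $\pi_k=\zeta_k-\gamma\zeta_{k-1}$, the result is

$$\Phi_k+\tfrac7{32}|a_k|^2\le\gamma\Phi_{k-1}+\langle a_k,v_k-\gamma u_k\rangle+\langle\pi_k,s_k\rangle+(|e_k|+|e_{k-1}|)|s_k|.\tag{9}$$

Put $z_k=u_{k+1}-\gamma u_k$. From $z_k=v_k-\gamma u_k-\frac14a_k$ and (4),

$$\begin{aligned}
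\langle a_k,v_k-\gamma u_k\rangle&=2|v_k-\gamma u_k|^2-2|z_k|^2+\tfrac18|a_k|^2,\\
\langle\pi_k,s_k\rangle&=\tfrac12|\pi_k-D\zeta_k|_B^2-\tfrac12|\pi_k|_B^2-\tfrac12|D\zeta_k|_B^2 .
\end{aligned}$$

The definition of $\beta$ gives the identities

$$v_k-\gamma u_k=\gamma z_{k-1}+\theta\,(\theta v_k),\qquad \pi_k-D\zeta_k=\gamma\pi_{k-1}+\theta\,\big(\theta(\zeta_k-D\zeta_k)\big).$$

Apply convexity of the squared norms to them, and define

$$V_k=\Phi_k+2|z_k|^2+\tfrac12|\pi_k|_B^2 .$$

The last term is nonnegative because the penalty is negative. Inequality (9) becomes

$$V_k+\tfrac3{32}|a_k|^2+\tfrac12|D\zeta_k|_B^2\le\gamma V_{k-1}+\theta^3\big(2|v_k|^2+|\zeta_k|_B^2+|D\zeta_k|_B^2\big)+(|e_k|+|e_{k-1}|)|s_k| .$$

By (4), (6) and $\theta^2=1/(64\kappa)$,

$$\begin{aligned}
(\tfrac12-\theta^3)|D\zeta_k|_B^2&\ge|s_k|^2/\delta,\\
|\zeta_k|_B^2&\le\delta|e_k|^2+|v_k|^2+|s_k|^2,\\
3\theta^3|v_k|^2&\le\tfrac\theta4V_k+\tfrac1{32}|a_k|^2 .
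\end{aligned}$$

Also $(|e_k|+|e_{k-1}|)|s_k|\le\delta|e_k|^2+\delta|e_{k-1}|^2+|s_k|^2/(2\delta)$. Since $\delta=10^{-3}$, it follows that

$$(1-\tfrac\theta4)V_k+\tfrac1{16}|a_k|^2+499|s_k|^2\le\gamma V_{k-1}+2\delta|e_k|^2+\delta|e_{k-1}|^2.\tag{10}$$

*Step 5: Summation.* Let $\rho=\gamma/(1-\theta/4)$. Then $\beta\le\rho\le\rho_0$ and $\rho\ge7/8$. Fix $\ell\ge2$, and write $S(a)=\sum_{k=2}^\ell\rho^{-k}|a_k|^2$, with $S(s)$ and $S(e)$ defined likewise. Multiplying (10) by $\rho^{-k}$ and summing gives

$$\tfrac{31}{32}\rho^{-\ell}\Phi_\ell+\tfrac1{16}S(a)+499\,S(s)\le4\delta S(e)+O(E).\tag{11}$$

In $\sum_{k=2}^\ell\rho^{-k}D\Phi_k$, the coefficient of $\Phi_j$ for $2\le j\le\ell-2$ is

$$\rho^{-j}(1-1/\rho)(1-\beta/\rho)\le0 .$$

The coefficient of $\Phi_{\ell-1}$ is also negative, and $\Phi_0,\Phi_1=O(E)$. Therefore (8) gives

$$S(e)\le32\rho^{-\ell}\Phi_\ell+12\,S(a)+540\,S(s)+O(E).\tag{12}$$

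When multiplied by $4\delta$, these coefficients become $0.128$, $0.048$ and $2.16$. Each is less than its counterpart on the left of (11). So $\rho^{-\ell}\Phi_\ell$, $S(a)$ and $S(s)$ are $O(E)$, and by (12) so is $S(e)$. In particular,

$$\Phi_\ell+|a_\ell|^2+|s_\ell|^2+|e_\ell|^2=O(E\rho^\ell).$$

The first assertion follows from $F(u_{\ell+1})\le\Phi_\ell$ and $r_{\ell+1}=\frac14T(3s_\ell-e_\ell)$. The second follows from (6) and (3). □

Note: The extrapolation of the multiplier cannot be omitted from (1). Take $F(u,r)=u^2/(2\kappa)+ur/2$, $L=(0\ \ 1)$ and $T=\mathrm{diag}(1,t_0)$, with a fixed $0<|t_0|<1$. Then $B=-t_0/(4-4t_0)$. If $\eta_k$ is replaced by $\psi_k$, the iteration has a solution proportional to $(1-\xi)^{-k}$ whenever

$$\big(4\Lambda+(1-\Lambda)/\kappa\big)(1-4B\xi\Lambda)+\tfrac14B\xi(1-\Lambda)^2=0,\qquad \Lambda=\xi(1-\beta+\beta\xi).$$

As $\kappa\to\infty$, the implicit function theorem gives a root $\xi=-(4/B+o(1))/\kappa$. So for large $\kappa$ the iteration is unstable if $t_0>0$, and it loses its acceleration if $t_0<0$.

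## IV. The Exact Complexity

We now allow more curvature across the constraints than along them. For some $\nu\ge1$, replace (i) by

(i′) $|f(x+v+s)-f(x)-\langle\nabla f(x),v+s\rangle|\le\frac12M(|v|^2+\nu|s|^2)$ for all $x$, all $v\in N$ and all $s\in N^\perp$.

For $\nu=1$ this is a standard equivalent of (i).

A *span method* starts from the zero vectors and $b$. It forms new vectors by taking linear combinations of known ones, or by applying $\nabla f$, $L$ or $L^T$ to known ones. As is customary [7], [9], the lower bound is stated in $\ell^2$. Section III holds there unchanged, with spectra in place of eigenvalues.

**Theorem 2:** (a) There is a span method, depending only on $M,m_2,m_1,M_1,\nu$, with the following property. For each program satisfying (i′), (ii), (iii), and all sufficiently small $\varepsilon$, it finds $x$ with $|x-x^*|\le\varepsilon$ using at most

$$C\sqrt\kappa\,\ln(1/\varepsilon)\ \text{gradients}\qquad\text{and}\qquad C\sqrt{\kappa\chi}\,\ln(e\nu)\ln(1/\varepsilon)\ \text{products},$$

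where $C$ is absolute.

(b) Let $\kappa\ge2$, $\chi\ge4$ and $\nu\ge1$. There is a strongly concave quadratic program in $\ell^2$ with these parameters on which the following holds. Every span method that attains $|x-x^*|\le\varepsilon|x^*|$ uses at least

$$J=\tfrac1{25}\sqrt\kappa\,\ln(1/\varepsilon)\ \text{gradients}\qquad\text{and}\qquad\tfrac18(J-1)\sqrt\chi\,\ln(e\nu)\ \text{products}.$$

**Proof:** (a) Take $\tilde t$ from the Lemma with $\delta=\nu^{-1/2}$ and the least admissible degree, and form $\tilde q$ as before. Put

$$\tilde f(x)=f\big(x-L^T\tilde q(LL^T)(Lx-b)\big).$$

The inner map fixes feasible points. Its linear part is the identity on $N$, and maps $N^\perp$ into itself with norm at most $\nu^{-1/2}$. So $\tilde f$ satisfies (i)–(iii) with the same $x^*$, $M$ and $m_2$. A gradient of $\tilde f$ costs one gradient of $f$ and $O(\sqrt\chi\ln(e\nu))$ products. Apply Theorem 1 to $\tilde f$.

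(b) As in [9], we divide Nesterov's chain function between two distant blocks. Geometric weights supply the factor $\ln(e\nu)$.

Let $\sigma=(\sqrt\chi+1)/(\sqrt\chi-1)$, so that $\sigma\le3$ and $\ln\sigma\le4/\sqrt\chi$. A point $x$ has one component $x^i\in\ell^2$ for each *site* $i\ge0$. The coordinates $j\ge1$ of $x^i$ are called *levels*. Put

$$(Lx)^i=\sigma x^{i+1}-x^i,\qquad b=0 .$$

Then $(\sigma-1)|\psi|\le|L^T\psi|\le(\sigma+1)|\psi|$, which gives the ratio $\chi$. With $\tau_i=(1-\sigma^{-2})\sigma^{-2i}$, the space $N$ consists of the points $x^i=\sqrt{\tau_i}\,u$, $u\in\ell^2$. For these points $|x|=|u|$.

Let

$$i_0=\Big\lceil\frac1{2\ln\sigma}\Big\rceil-1,\qquad \Delta=\Big\lceil\frac{\ln(e\nu)}{2\ln\sigma}\Big\rceil\ge\tfrac18\sqrt\chi\,\ln(e\nu).$$

Define the blocks $I_0=\{i\le i_0\}$ and $I_1=\{i\ge i_0+\Delta\}$, with masses $W_h=\sum_{i\in I_h}\tau_i$. Then $W_0\ge1-1/e>1/2$ and $W_1\ge1/(9e^2\nu)>1/(67\nu)$. For $h=0,1$ put

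$$z^h(x)=W_h^{-1}\sum_{i\in I_h}\sqrt{\tau_i}\,x^i .$$

On $N$ we have $z^h=u$, and always $|z^h(x)|\le|x|/\sqrt{W_h}$. With the convention $z^0_0=1$, define

$$-f(x)=\frac M{1200}\Big[\sum_{j\ge0\ \rm even}(z^0_j-z^0_{j+1})^2+\sum_{j\ \rm odd}(z^1_j-z^1_{j+1})^2\Big]+\frac{m_2}2|x|^2 .$$

Properties (ii) and (iii) are clear. The Hessian form of $-f$ at $v+s$ is nonnegative and at most

$$\big(\tfrac{4}{300}M+m_2\big)|v|^2+\big(\tfrac{2(2+67\nu)}{300}M+m_2\big)|s|^2\le M(|v|^2+\nu|s|^2),$$

so (i′) holds.

The solution has $u_j=e^{-\vartheta j}$, where $\cosh\vartheta=1+300/\kappa$. Thus $\vartheta\le25/\sqrt\kappa$. A point whose levels above $j$ vanish is at distance at least $e^{-\vartheta j}|x^*|$ from $x^*$. The method must therefore reach a level of at least $J$.

Only a gradient evaluation can raise the highest level present, and it does so by at most one. Odd levels first appear in $I_0$, and even levels in $I_1$. After level $j$ first appears, level $j+1$ cannot appear until level $j$ has reached the other block. Until then, gradients spread level $j$ only within its own block. Each product with $L^T$ advances it by at most one site. So each level after the first costs at least $\Delta$ products. □

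## V. A Local Result for Nonlinear Programs

We return to the setting of [1], in which $f$ is maximized subject to $g(x)\le0$ and $h(x)=0$, and all functions are twice differentiable. Let $x^*$ be a Kuhn–Tucker point with strictly complementary multipliers. Let $H$ collect the equality constraints and the active inequality constraints, and let $\psi^*$ collect their multipliers.

Write $L=H'(x^*)$, and let $Q$ be the Hessian of the ordinary Lagrangian at $x^*$. Assume $Q$ is negative definite on the null space $N$ of $L$. These are the hypotheses of Theorem 1 of [1]; the rows of $L$ may be dependent.

Choose $m_1,M_1$ as before. Choose $0<m_2\le M$ with $\|Q\|\le M$ and $z^TQz\le-m_2|z|^2$ on $N$. Use iteration (1) with $x_{-1}=x_0$ and $\psi_{-1}=\psi_0$, replacing $Lp_k-b$ by $H(p_k)$ and every other $L$ by $H'(y_k)$.

The active set need not be known in advance. If $\mu_0$ is the initial estimate of the inequality multipliers, then near the solution the active set equals $\{i:\mu_{0,i}+g_i(x_0)>0\}$.

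**Theorem 3:** Under these hypotheses, if the initial point and multipliers are sufficiently close to the given ones, then $\psi_k$ converges to a Kuhn–Tucker multiplier and

$$|x_k-x^*|=O\Big(\big(1-\tfrac1{22\sqrt\kappa}\big)^k\Big).$$

Each step uses one gradient of $f$, one value of $H$, and $O(\sqrt\chi)$ products with the Jacobian or its transpose.

**Proof:** Write $\psi_k-\psi^*=Z_k+Y_k$, with $Z_k$ in the range of $L$ and $L^TY_k=0$. Let

$$X_k=(x_k-x^*,\ x_{k-1}-x^*,\ Z_k,\ Z_{k-1}).$$

The program $\max\{\frac12z^TQz:Lz=0\}$ satisfies (i)–(iii). For that program, (1) acts on $X_k$ by a linear map $\mathcal A$. By Theorem 1, the spectral radius of $\mathcal A$ is at most $\sqrt{\rho_0}$, which is less than $\rho_1=1-1/(22\sqrt\kappa)$. Choose a norm in which $\|\mathcal A\|<\rho_1$.

We have $H'(y)-L=O(|y-x^*|)$. Hence, as $(X_k,Y_k,Y_{k-1})\to0$,

$$\nabla f(y_k)-H'(y_k)^T\eta_k=Q(y_k-x^*)-L^T(\eta_k-\psi^*)+o(\|X_k\|).$$

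The linear terms depend only on $X_k$. Therefore $p_k-x^*=O(\|X_k\|)$, and

$$c_k=q(LL^T)L(p_k-x^*)+o(\|X_k\|),$$

where the leading term lies in the range of $L$. It follows that

$$X_{k+1}=\mathcal AX_k+o(\|X_k\|),\qquad Y_{k+1}-Y_k=\beta(Y_k-Y_{k-1})+o(\|X_k\|).$$

As long as the iterates remain in a suitably small neighborhood, we thus have

$$\|X_{k+1}\|\le\rho_1\|X_k\|,\qquad \sum_k|Y_{k+1}-Y_k|\le\frac{\|X_0\|}{(1-\beta)(1-\rho_1)} .$$

If $X_0$ and $Y_0$ are small enough, induction shows that they never leave it. Then $X_k=O(\rho_1^k)$, and $\psi_k$ tends to a point $\psi^*+Y$ with $L^TY=0$ and $Y$ small. Its inequality components are positive, so it is a Kuhn–Tucker multiplier. □

For the classical method of multipliers, local convergence without a constraint qualification was proved by Fernández and Solodov, who do not need strict complementarity [6]. That method maximizes a modified Lagrangian with large positive $\alpha$ at each step, so its subproblems are subject to part (a) of the Proposition.

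Theorem 1 uses (ii) away from the feasible set. We do not know whether its global bound can be attained when $f$ is concave on the feasible set alone.

## APPENDIX

**Proof of the Lemma:** Let $C_d$ be the Chebyshev polynomial of degree $d$, and put

$$G(\xi)=C_d\Big(\frac{M_1+m_1-2\xi}{M_1-m_1}\Big),\qquad t(\xi)=\frac{G(\xi)-3}{G(0)-3}.$$

On $[m_1,M_1]$ we have $|G|\le1$, so the numerator lies in $[-4,-2]$. Moreover,

$$G(0)\ge\frac12\Big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^d\ge\frac12e^{2d/\sqrt\chi}\ge\frac7\delta ,$$

so the denominator is at least $4/\delta$. □

## REFERENCES

[1] K.J. Arrow, F.J. Gould and S.M. Howe, A general saddle point result for constrained optimization, Institute of Statistics Mimeo Series No. 774, University of North Carolina (1971); Mathematical Programming 5 (1973) 225-234.

[2] K.J. Arrow and L. Hurwicz, Reduction of constrained maxima to saddle-point problems, in: Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, Vol. V (University of California Press, Berkeley, 1956).

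[3] K.J. Arrow and R.M. Solow, Gradient methods for constrained maxima, with weakened assumptions, in: Studies in Linear and Non-linear Programming (Stanford University Press, Stanford, 1958).

[4] R.E. Bank, B.D. Welfert and H. Yserentant, A class of iterative methods for solving saddle point problems, Numerische Mathematik 56 (1990) 645-666.

[5] R.I. Boţ, E.R. Csetnek and D.-K. Nguyen, Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates, Mathematical Programming 200 (2023) 147-197.

[6] D. Fernández and M.V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, SIAM Journal on Optimization 22 (2012) 384-407.

[7] Yu. Nesterov, Introductory Lectures on Convex Optimization (Kluwer, Boston, 2004).

[8] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, in: Proceedings of AISTATS (2022).

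[9] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee and L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, in: Proceedings of ICML (2017).

[10] J. Schöberl and W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems, SIAM Journal on Matrix Analysis and Applications 29 (2007) 752-773.

[11] H. Ye, L. Luo, Z. Zhou and T. Zhang, Multi-consensus decentralized accelerated gradient descent, Journal of Machine Learning Research 24 (2023).

[12] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, Mathematics of Computation 71 (2002) 479-505.
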